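# Learning an Unobserved Network from Cascades: A Sharp Trade-off between Sensors and Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study graph learning in the independent cascade model when infection times are logged at the same $m$ sensors in every cascade and the seed is never disclosed. The other $n-m$ nodes do not appear in the data at all. We give an algorithm that recovers the entire graph, hidden nodes included, and we determine how many cascades this takes. On a random $d$-regular digraph with infection probability $\theta$, and for $\log\log n\ll\log m\ll\log n$, the algorithm succeeds with

$$\exp\Big((1+o(1))\,\frac{\log(1/\theta)}{\log d}\cdot\frac{\log^2 n}{\log m}\Big)$$

cascades. We prove a lower bound for all estimators that has the same leading constant when $\theta<1/d$ or $\theta\ge 1/\sqrt d$. For $1/d<\theta<1/\sqrt d$ the two exponents differ by a factor less than two. Thus, away from the critical value $\theta=1/d$, polynomially many cascades suffice if and only if $m=n^{\Omega(1)}$, and in that case recovery takes polynomial time. If seeds are disclosed, polylogarithmically many sensors are enough for polynomial-time recovery.

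## 1 Introduction

Diseases, rumors and malware spread along connections that are rarely visible. They leave behind infection times, and graph learning asks for the connections given those times. When every node reports, efficient algorithms and nearly matching lower bounds are known in several models [Netrapalli and Sanghavi, 2012, Abrahao et al., 2013].

Real logs are incomplete. Woo et al. [2020] analyzed the case where each node reports with probability $r$, independently in each cascade, and the seeds are known. On locally tree-like graphs they showed that the number of cascades grows only by a factor $1/r$, so the total number of logs is unchanged. They examined two harder scenarios by simulation only: a *fixed* set of reporting nodes, and the absence of seed information. A sentinel surveillance system faces both at once. A node outside the fixed set is then never seen, and even its existence has to be inferred.

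In this paper, we determine the cost of graph learning in this setting, for cascades started by one unknown seed. We propose Anchored Node Recovery (`ANR`), which names each hidden node by a small set of sensors that only this node can reach within a deadline. It recovers any graph in which such sets exist. On random regular digraphs they exist even with polylogarithmically many sensors.

Our main contribution is a lower bound showing that `ANR` has an essentially optimal exponent. The two bounds have three consequences for random regular digraphs.

- For every $c>0$, the whole network can be recovered in polynomial time from $n^c$ sensors. With $n^{o(1)}$ sensors, no estimator succeeds with polynomially many cascades.
- The total number of logs is far from invariant when the sensors are fixed. Replacing $m$ by $\sqrt m$ roughly squares the number of cascades needed.
- Seed information is worth a superpolynomial factor.

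The lower bound excludes the critical value $\theta=1/d$. It does not need correlation decay: it also covers cascades that infect a constant fraction of the sensors.

### 1.1 Related Work

Netrapalli and Sanghavi [2012], Abrahao et al. [2013] and Pouget-Abadie and Horel [2015] treat complete observations. He et al. [2016] and Woo et al. [2020] prove guarantees when logs are lost at random, so that every node is seen in some cascades. Lokhov [2016] and Wilinski and Lokhov [2024] developed message-passing methods for permanently hidden nodes with known initial conditions, and evaluated them empirically. Lokhov [2016] asked for precise conditions under which hidden nodes can be detected and the network recovered perfectly.

The closest rigorous results concern other kinds of measurement. Anandkumar et al. [2013] reconstruct sparse random graphs from end-to-end delays between pairs of participants. They obtain sublinear edit distance with about $n^{5/6}$ participants, and consistency with about $n^{11/12}$ if second-shortest paths are also measured. They show that about $\sqrt n$ participants are necessary for such data. Anandkumar and Valluvan [2013] learn latent graphical models of large girth under correlation decay, and prove a sample lower bound proportional to the inverse of the observed fraction. We know of no earlier superpolynomial trade-off between sensors and cascades.

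Several of our tools have precedents.

- Naming a latent variable by a few observed ones is the idea behind anchor words [Arora et al., 2012] and quartet tests [Jernite et al., 2013].
- Mathieu and Zhou [2021] test adjacency through distances to random landmarks.
- Regev and Vijayaraghavan [2017] obtain lower bounds for mixtures by applying the pigeonhole principle to low-order moments.
- Our lower bound also uses the threshold construction of Sellke [1983], type counting on random regular graphs (see Backhausz and Szegedy [2018]), a variant of the tensorization of maximal correlation [Witsenhausen, 1975], and a conditioning step modeled on the density-restoring partitions of Göös et al. [2017].

## 2 Model and Goal

**True graph.** The unknown graph $G^+=(V,E^+)$ is a simple digraph on $n$ nodes, in which $uv$ and $vu$ may both be edges. Edge $uv$ has infection probability $\theta_{uv}\in(0,1]$. No list of candidate edges is given. We write $\mathrm{dist}(u,v)$ for the directed distance.

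**Cascade model.** We use the discrete-time independent cascade model [Kempe et al., 2003]. Each cascade has one seed, drawn from a distribution $(p_x)_{x\in V}$. Each edge $uv$ is *live* independently with probability $\theta_{uv}$. The infection time $t_v$ is the length of a shortest live path from the seed to $v$, or $\infty$ if there is none. Single seeding is the convention of Abrahao et al. [2013], whereas Woo et al. [2020] seed nodes independently.

**Observation structure.** A set of sensors $O=\{v_1,\dots,v_m\}$ is fixed once. For each of $C$ independent cascades, the learner sees only the vector $(t_{v_1},\dots,t_{v_m})$.

**Goal.** Hidden nodes have no names in the data. *Exact recovery* therefore means producing a digraph isomorphic to $G^+$.

## 3 Algorithm

### 3.1 Rationale

Let $N_j(x)=\{v\in O:\mathrm{dist}(x,v)\le j\}$. A nonempty set $A\subseteq O$ is an **$\ell$-anchor** of $x$ if, for every node $y$,

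1. $A\subseteq N_\ell(y)$ holds if and only if $y=x$;
2. $A\subseteq N_{\ell+1}(y)$ holds only if $y=x$ or $yx\in E^+$.

If an anchor of $x$ is fully infected by time $\ell$, the seed must have been $x$. Pooling such cascades reveals which other sensors $x$ can reach. The learner does not know which sets are anchors, but an ambiguous set pools the cascades of several seeds and so yields a strictly larger pool. Taking minimal pools therefore isolates the nodes.

This also suggests the rate. Giving $n$ nodes distinct names takes about $\log n/\log m$ sensors per name. Each of these sensors must be reached along a live path of length about $\log_d n$.

### 3.2 ANR: Description

For a cascade $\omega$, let $Y_j(\omega)$ be the set of sensors infected by time $j$.

> **ANR (Anchored Node Recovery)**
>
> **Input:** the observed cascades and integers $k,\ell\ge1$.
>
> **Pooling step.** List the nonempty sets $A\subseteq O$ of size at most $k$ that are contained in some observed $Y_\ell(\omega)$. For $j\in\{0,\ell,\ell+1\}$, set
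> $$R_j(A)=\bigcup_{\omega:\,A\subseteq Y_\ell(\omega)}Y_j(\omega).$$
>
> **Node recovery step.** For each inclusion-minimal set among the $R_\ell(A)$, keep one representative $A$ as a node. Mark it as sensor $v$ if $v\in R_0(A)$.
>
> **Edge selection step.** For distinct representatives, output the edge $A'A$ if $R_\ell(A)\subseteq R_{\ell+1}(A')$.

**Running time.** At most $m^k$ sets are listed, so `ANR` takes $O(Cm^{k+1}+m^{2k+1})$ operations.

## 4 Analysis

Our first guarantee holds for arbitrary graphs. The sharp bounds use the following assumptions.

**A1.** $G^+$ is uniform among simple digraphs with all in-degrees and out-degrees equal to a constant $d\ge3$. All edges have the same constant infection probability $\theta\in(0,1)$.

**A2.** The seed is uniform on $V$. The sensors are $m$ distinct uniformly random nodes.

Logarithms are natural, and we write

$$\eta=d\theta,\qquad \gamma=\frac{\log(1/\theta)}{\log d},\qquad \Lambda=\frac{\log^2n}{\log m}.$$

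We consider numbers of sensors in the range

$$(\log n)^{1/\varepsilon}\le m\le n^{\varepsilon}.\tag{1}$$

"With high probability" (w.h.p.) means with probability $1-o(1)$ as $n\to\infty$.

### 4.1 Sample Complexity Analysis

**Sufficient sample complexity.**

**Theorem 4.1.** *Suppose every node has an $\ell$-anchor of size at most $k$, every edge has $\theta_{uv}\ge\theta$, and every node has $p_x\ge p>0$. Then `ANR` recovers $G^+$ exactly and locates the sensors in it, with probability at least $1-\delta$, if*

$$C\ge p^{-1}\theta^{-(k+1)(\ell+1)}\log(3nm^{k+1}/\delta).$$

For the fixed scenario of Woo et al. [2020], anchors are easy to find in locally tree-like graphs, with no upper bound on the degrees.

**Proposition 4.1.** *Suppose every node has at least three children, and the underlying simple undirected graph has no cycle of length at most $4\ell+2$. Let each node be a sensor independently with probability $f$, where $2^{\ell-1}f\ge\log(2n/\delta)$. Then, with probability at least $1-\delta$, every node has an $\ell$-anchor of size two.*

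For constant $f,\theta,\delta$ and uniform seeds, girth of order $\log\log n$ therefore allows exact recovery from $n\,\mathrm{polylog}\,n$ cascades. Random graphs allow far fewer sensors.

**Theorem 4.2.** *Assume A1 and A2. For every $\zeta>0$ there is $\varepsilon>0$ such that, under (1), `ANR` with suitable $k,\ell$ recovers $G^+$ exactly w.h.p. if*

$$C\ge\exp\big((1+\zeta)\gamma\Lambda\big).$$

*Its running time is polynomial in $n$ and $C$. If the seed of each cascade is disclosed, $O(n^{1+\gamma}\log n)$ cascades suffice throughout the range (1).*

**Necessary sample complexity.** For $\eta\ne1$, define

$$\kappa=\begin{cases}\gamma,&\eta<1,\\ \min(\gamma,1/2),&\eta>1.\end{cases}$$

Thus $\kappa=\gamma$ unless $1/d<\theta<1/\sqrt d$, and in that window $\kappa=1/2>\gamma/2$.

**Theorem 4.3.** *Assume A1, A2 and $\eta\neq1$. For every $\zeta\in(0,1)$ there is $\varepsilon>0$ such that the following holds under (1). Suppose*

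$$C\le\exp\big((1-\zeta)\kappa\Lambda\big),$$

*and let any estimator output a simple digraph with $n$ nodes and at most $dn$ edges. Then w.h.p. its output shares fewer than $(1+\zeta)n$ of the $dn$ edges of $G^+$, under every bijection between the node sets. In particular, exact recovery fails.*

Extra sensors can be ignored, so Theorem 4.2 gives polynomial-time recovery whenever $m\ge n^c$ for a constant $c>0$. For the same reason, Theorem 4.3 gives a superpolynomial lower bound whenever $m=n^{o(1)}$, including values below the range (1).

### 4.2 Proofs of Theorems

**Proof of Theorem 4.1.** Fix a node $x$, a nonempty $A\subseteq N_\ell(x)$ with $|A|\le k$, an index $j\in\{0,\ell,\ell+1\}$, and $v\in N_j(x)$. If the seed is $x$ and one chosen shortest path to each member of $A\cup\{v\}$ is live, then $A\subseteq Y_\ell$ and $v\in Y_j$. This has probability at least $p\theta^{(k+1)(\ell+1)}$. There are at most $3nm^{k+1}$ choices of $(x,A,j,v)$, so with probability at least $1-\delta$ each is realized by some cascade.

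Conversely, a cascade with seed $x$ always has $Y_j\subseteq N_j(x)$. Put $I(A)=\{x:A\subseteq N_\ell(x)\}$. On the event above, $A$ is listed exactly when $I(A)\neq\emptyset$, and

$$R_j(A)=\bigcup_{x\in I(A)}N_j(x).$$

By the first anchor property, $N_\ell(x)\subseteq N_\ell(y)$ implies $x=y$, and an anchor $A$ of $x$ has $R_\ell(A)=N_\ell(x)$. Hence the minimal pools are exactly the $n$ sets $N_\ell(x)$. A representative $A$ of $N_\ell(x)$ has $I(A)=\{x\}$, so $R_j(A)=N_j(x)$ for all three $j$. In particular the marks are correct.

For $y\ne x$, an edge $yx$ implies $N_\ell(x)\subseteq N_{\ell+1}(y)$. The second anchor property gives the converse. □

**Proof of Proposition 4.1.** Fix $x$ and two of its out-edges. Each begins at least $2^{\ell-1}$ non-backtracking directed paths of length $\ell$, and the endpoints of all these paths are distinct. By a union bound, with probability at least $1-\delta$ we can choose, for every $x$, a sensor endpoint from each of the two families. Call them $v,v'$. Then $x$ is the midpoint of an undirected path of length $2\ell$ between them.

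Suppose $y$ has directed paths of length at most $\ell+e$ to both $v$ and $v'$, where $e\in\{0,1\}$. One of these paths passes through $x$, since otherwise there is a cycle of length at most $4\ell+2$. By the girth condition, its part after $x$ has length at least $\ell$. Hence $\mathrm{dist}(y,x)\le e$, which gives both anchor properties. □

For the remaining proofs we use the *configuration model*: each node has $d$ out-stubs and $d$ in-stubs, and out-stubs are matched to in-stubs uniformly at random. For fixed $d$, the result is simple with probability bounded away from zero, and is then uniform [Chen and Olvera-Cravioto, 2013]. We also draw the sensors independently and uniformly, so that they are distinct w.h.p. Any statement that holds w.h.p. in this model holds w.h.p. under A1 and A2. Throughout, $n$ is sufficiently large.

**Proof of Theorem 4.2.** We use the following lemma, proved in Appendix A.

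**Lemma 4.1.** *Let $\varepsilon$ be sufficiently small and assume (1). Put $\rho=(\log^3 n)/m$, $\ell=\lfloor\log_d(\rho n)\rfloor$ and $k=\lceil(1+5\varepsilon)\log n/\log m\rceil$. Then w.h.p. every node has an $\ell$-anchor of size at most $k$.*

Since $\theta^{-(\ell+1)}\le n^\gamma$, Theorem 4.1 with $\delta=1/n$ needs at most $n^{2+\gamma(k+1)}$ cascades. Because $\log n/\log m\ge1/\varepsilon$, this is at most $\exp((1+\zeta)\gamma\Lambda)$ for small $\varepsilon$. The running time follows from $m^k\le n^{1+6\varepsilon}$.

If seeds are disclosed, pool the cascades by seed instead. Each fact $v\in N_j(x)$ with $j\le\ell+1$ is witnessed by a cascade with probability at least $n^{-1-\gamma}$. So $O(n^{1+\gamma}\log n)$ cascades reveal all these sets w.h.p., and the edge selection step applies as before. □

**Proof of Theorem 4.3.** Let $P$ be the law of one observed vector, given the graph and the sensors. The main step, proved in Appendix A, is that $P$ is extremely close to a fixed linear space whose dimension is too small to encode the graph.

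**Lemma 4.2.** *Let $\eta\ne1$ and $\sigma=\exp(-(1-\zeta/2)\kappa\Lambda)$. There is $\varepsilon>0$ such that, under (1), there is a nonrandom linear space $\mathcal L$ of functions on the observation space with $\dim\mathcal L\le n^{1-\varepsilon}$ and the following property. W.h.p. over the graph and the sensors,*

$$P=f+g+h,\qquad f\in\mathcal L,\qquad \sum_y\frac{g(y)^2}{P(y)}\le\sigma,\qquad \|h\|_1\le\sigma,$$

*where $g$ vanishes wherever $P$ does.*

By Cauchy–Schwarz, $\|g\|_1\le\sqrt\sigma$, so $\|f\|_1\le3$. The $\ell_1$-ball of radius 3 in $\mathcal L$ has a $\sigma$-net of size at most $(9/\sigma)^{\dim\mathcal L}\le e^n$. Group the instances that satisfy the lemma into classes, according to a nearest net point to $f$.

For $P,P'$ in the same class, $\|(P-g)-(P'-g')\|_1\le4\sigma$. For $a,b\ge0$ we have $(\sqrt a-\sqrt b)^2\le\min\{|a-b|,(a-b)^2/a\}$. Passing through the positive parts of $P-g$ and $P'-g'$ gives

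$$\|\sqrt P-\sqrt{P'}\|_2\le\sqrt\sigma+2\sqrt\sigma+\sqrt\sigma.$$

Squared Hellinger distance is subadditive over products. So the laws of $C$ samples from $P$ and from $P'$ are within total variation distance $4\sqrt{C\sigma}=o(1)$.

Fix one representative law in each class $j$. Let $\hat G_j$ be the estimator's output on samples from that law, drawn independently of $G^+$. Say that a digraph *matches* $G^+$ if the two share $s=\lceil(1+\zeta)n\rceil$ edges under some bijection. Then

$$\mathbb P[\text{the output matches }G^+]\le o(1)+\sum_j\mathbb P[\hat G_j\text{ matches }G^+].$$

Any $s$ distinct ordered pairs are all edges of $G^+$ with probability at most $d^{2s}(dn-s)!/(dn)!\le d^{2s}/s!$. Hence each term of the sum is at most

$$n!\,2^{dn}d^{2s}/s!=\exp(-\zeta n\log n+O(n)).$$

There are at most $e^n$ terms, so the sum tends to zero. □

## 5 Conclusion

A network can be recovered from cascades even when almost none of its nodes is ever observed. On random regular digraphs with $\theta\ne1/d$, the logarithm of the sample complexity has order $\log^2n/\log m$ in the range (1). We found its leading constant except for $1/d<\theta<1/\sqrt d$. That window remains open, as does the lower bound at $\theta=1/d$. Our algorithm relies on a single seed per cascade and on times measured from the start of the cascade. Removing either assumption is a further open problem.

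## A Proof of Lemmas

### A.1 Proof of Lemma 4.1

Here $K$ denotes constants that depend only on $d$, and $\varepsilon<1/20$.

**Exploration.** Fix $x\ne y$ and $e\in\{0,1\}$. Run a breadth-first search along out-edges from both nodes, with $y$ at level $-e$ and $x$ at level $0$. At each level, process the nodes of $y$'s tree first. An edge has level one more than its tail, and we stop after the edges of level $\ell$. An edge is a *collision* if its head was already discovered. Both roots count as discovered from the start.

There are at most $Kd^i$ edges of level at most $i$. Given the past, each is a collision with probability at most $Kd^i/n$. Put $i_0=\lfloor\frac1{10}\log_dn\rfloor$. Three or more collisions occur up to level $i_0$ with probability $O(n^{-12/5})$. By a Chernoff bound, each later level $i$ has at most $K(d^{2i}/n+\log n)$ collisions, except with probability $n^{-4}$.

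Let $w_j$ be the sum of $d^{-i}$ over all collisions, where $i>j$ is the level of the collision. By a union bound, w.h.p. for all $(x,y,e)$ and all $j\ge0$,

$$w_j\le2d^{-j-1}+K\rho.\tag{2}$$

Fix a graph satisfying (2).

**Rivals.** Fix $x$, and let $S$ be the set of nodes at distance exactly $\ell$ from $x$. Call $(y,e)$ a *rival* if $\mathrm{dist}(y,x)>e$. Let $p(y,e)$ be the fraction of $S$ within distance $\ell+e$ of $y$. A nonempty set of sensors in $S$ is an anchor of $x$ unless some rival reaches all of it within $\ell+e$ steps.

For a rival, the priority rule and induction on the level show that each level-$i$ node $v$ of $x$'s tree satisfies $\mathrm{dist}(x,v)=i<\mathrm{dist}(y,v)-e$. A collision of level $i$ removes at most $d^{\ell-i}$ level-$\ell$ nodes from this tree. Since $d\ge3$, at least $d^\ell(1-w_0)\ge d^\ell/4$ remain. As $|S|\le d^\ell$, we obtain $|S|\ge d^\ell/4$ and $p(y,e)\le3/4$.

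Let $j\in[0,\ell]$ be the largest integer for which the out-balls of radius $j$ about $x$ and radius $j+e$ about $y$ are disjoint. If $j=\ell$, then $p(y,e)=0$. Each value $j<\ell$ occurs for at most $Kd^{2j}$ rivals, because the next two balls meet.

All nodes at distance $j$ from $x$ lie in $x$'s tree. If there are $s$ of them, then $|S|\le sd^{\ell-j}$, while the tree has at least $sd^{\ell-j}-d^\ell w_j$ nodes at level $\ell$. Thus $p(y,e)\le4w_j$, and (2) gives

$$\sum_{\text{rivals}}p(y,e)^k\le2n(K\rho)^k+\sum_{j\ge0}Kd^{2j}\min\{3/4,\,16d^{-j-1}\}^k.$$

The first term is $o(1)$, since $K\rho\le m^{-(1-4\varepsilon)}$ and $(1-4\varepsilon)(1+5\varepsilon)>1$. The second tends to zero as $k\to\infty$, and $k\ge1/\varepsilon$. So for small $\varepsilon$, a sample of $k$ independent uniform nodes of $S$ defeats all rivals with probability at least $1/2$.

**Sensors.** The expected number of sensors in $S$ is at least $(\log^3n)/(4d)$, and $k\le\log n$. Except with probability $n^{-2}$, they supply at least $3\log n$ independent samples of size $k$. All of these fail with probability at most $n^{-2}$. A union bound over $x$ completes the proof. □

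### A.2 Proof of Lemma 4.2 for $\eta<1$

**Parameters.** For the rest of the appendix, $\delta>0$ denotes a constant that is sufficiently small in terms of $d,\theta,\zeta$. Set

$$\varepsilon=\frac{\delta^2}{100},\qquad k=\Big\lfloor(1-8\delta)\frac{\log n}{\log m}\Big\rfloor,\qquad T=\lceil\log^9n\rceil,\qquad \mathcal T=\{0,\dots,T,\infty\},\qquad M=|\mathcal T|.$$

By (1),

$$M\le m^{10\varepsilon},\qquad (mM)^k\le n^{1-7\delta}.\tag{3}$$

**Few sensors are infected.** Let $\mathcal L$ consist of the functions supported on vectors in $\mathcal T^m$ with fewer than $k$ finite entries. Its dimension is at most $(mM)^k$. Taking $g=0$, it suffices to show that w.h.p. the other vectors have $P$-mass at most $\sigma$.

Counting live paths shows that a cascade lasts more than $T$ steps with probability at most $\eta^T$. A shorter cascade that infects $k$ sensors contains a live out-tree with $s\le kT$ edges, formed by paths from the root to $k$ sensors with distinct indices. Let $Z_s$ count such trees in the graph, live or not.

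To specify a tree with $k$ marked endpoints, choose the root and add the paths in turn, giving each one's branching point, length and out-stubs. This leaves at most $n(s+1)^{2k}d^s$ possibilities. There are at most $m^k$ choices of sensor indices, and those sensors sit at the marks with probability $n^{-k}$. Since $(kT+1)^2\le m$,

$$\mathbb EZ_s\le n(m^2/n)^kd^s=n^{-1}d^{\,s-s_0},\qquad\text{where } d^{s_0}=n^{-2}(n/m^2)^k.$$

Therefore $\sum_{s\le s_0}\mathbb EZ_s=O(1/n)$. As $\eta<1$, also $\sum_{s>s_0}\theta^s\,\mathbb EZ_s=O(\theta^{s_0}/n)$. By Markov's inequality, w.h.p. there are no trees with $s\le s_0$, and the mass in question is at most

$$\eta^T+\theta^{s_0}=\eta^T+n^{2\gamma}(m^2/n)^{\gamma k}\le\exp\big(-(1-O(\delta))\gamma\Lambda\big)\le\sigma.\qquad\square$$

### A.3 Two Lemmas for $\eta>1$

Replace every time above $T$ by $\infty$. For a cascade, let $\mu(a)$ be the fraction of all nodes with time $a\in\mathcal T$. The first lemma says that $\mu$ is almost always close to one of a few fixed distributions.

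**Lemma A.1.** *There are at most $n^{4\delta}$ disjoint classes of cascades, called cells, and a distribution $q_c$ on $\mathcal T$ for each cell $c$, all defined independently of the graph, such that the following hold.*

1. *A cascade lies in some cell with probability at least $1-e^{-\log^3n}$, over the graph and the cascade.*
2. *A cascade in cell $c$ ends by time $T$. For each $a\in\mathcal T$, either $|\mu(a)-q_c(a)|\le n^{-\delta}q_c(a)$, or both $\mu(a)$ and $q_c(a)$ are at most $n^{-1/2}$.*

*Proof.* Attach the live-edge coins to the in-stubs, and give the in-stubs independent uniform clocks in $[0,1]$. Process infected nodes in order of infection, matching the out-stubs of each to the $d$ unmatched in-stubs with the smallest clocks. This generates the cascade with the correct law.

Let $I_t$ count the nodes infected by time $t$, before truncation, with $I_{-1}=0$. Let $u(i)$ be the $di$-th smallest clock, with $u(0)=0$. A non-seed node is infected by time $t+1$ exactly when its smallest live clock is at most $u(I_t)$. These smallest live clocks are independent, with distribution function $\phi(u)=1-(1-\theta u)^d$ on $[0,1]$.

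Put $x=\log^3n$. For an interval, consider the number of clocks in it and the number of smallest live clocks in it. With probability at least $1-e^{-x}$, for all intervals, each count is within $O(\sqrt{\lambda x}+x)$ of its mean $\lambda$. This follows from Bernstein's inequality and a union bound over endpoints in $n^{-1}\mathbb Z$.

The first count gives $n(u(j)-u(i))=j-i+O(x\sqrt{j-i})$ for $i<j$, and in particular $u(j)=j/n+O(x/\sqrt n)$. Since $\phi'$ is Lipschitz, the second count then gives, with $L=\log^4n$,

$$\big|I_{t+1}-I_{s+1}-n\big(\phi(I_t/n)-\phi(I_s/n)\big)\big|\le L\sqrt{I_t-I_s}\qquad(-1\le s<t\le\infty).\tag{4}$$

The cells will partition the cascades that satisfy (4).

*Duration.* The function $\phi$ is strictly concave, with $\phi(0)=0$, $\phi'(0)=\eta>1$ and $\phi(1)<1$. Choose $u_1$ slightly below its positive fixed point. Then, for some $c_0\in(0,1/2)$, we have $\phi(u)\ge(1+2c_0)u$ on $[0,u_1]$ and $\phi'\le1-2c_0$ on $[u_1,1]$. Put $R_t=I_\infty-I_t$ and $L_1=(L/c_0)^2$. By (4),

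$$\begin{aligned}L_1\le I_t\le u_1n&\ \Longrightarrow\ I_{t+1}\ge(1+c_0)I_t,\\ I_t>u_1n\text{ and }R_t\ge L_1&\ \Longrightarrow\ R_{t+1}\le(1-c_0)R_t.\end{aligned}\tag{5}$$

Every step before the end infects a node, so the duration is at most $2L_1+O(\log n)\le T$.

*Cells.* Put $H=n^{3\delta}$. The cascades with $I_\infty<H$ form one cell, for which the claim is immediate. For any other cascade, let $t_0$ be the first time with $I_{t_0}\ge H$. Let $t_1$ be the first later time at which $\Delta_t=I_t-I_{t-1}$ is less than $c_0H$. The cell of the cascade is $(t_0,I_{t_0},t_1)$. Since $I_{t_0}\le(d+1)H$, there are at most $n^{4\delta}$ cells. Let $q_c$ be the distribution $\mu$ of one fixed member of cell $c$, on any graph.

By (5), $I_{t_1-1}>u_1n$ and $R_{t_1-1}<H$. So every finite $a\notin(t_0,t_1)$ has $\mu(a)\le(d+1)H/n\le n^{-1/2}$.

Now compare two members of a cell. For $t\ge t_0$, (4) gives $I_{t+1}=n\phi(I_t/n)(1+O(L/\sqrt H))$. By concavity, $\log\phi(u)$ is 1-Lipschitz in $\log u$. So their values of $I_t$ agree to relative error $O(TL/\sqrt H)$ for $t_0\le t\le T$. The same holds for $\mu(\infty)$, which is bounded away from zero because $\phi(1)<1$.

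Their values of $\Delta_{t_0+1}$ agree to relative error $O(L/\sqrt H)$. For $t_0<t<t_1$, (4) shows that $\Delta_{t+1}/\Delta_t$ is within $O(L/\sqrt H)$ of the mean of $\phi'$ on $[I_{t-1}/n,I_t/n]$. The function $\phi'$ is Lipschitz and bounded away from zero. Multiplying these ratios, the values of $\Delta_t$ for $t_0<t<t_1$ agree to relative error $O(T^2L/\sqrt H)\le n^{-\delta}$. □

The second lemma says that two cascades on the same graph look almost independent from a random node. It is the source of the exponent $\kappa$. Put $r=n^{-\kappa}$.

**Lemma A.2.** *Run two independent cascades on the same random graph. Let $\pi$ be the empirical law of $(t_v,t'_v)$ over $v\in V$, with marginals $\mu,\mu'$. With probability at least $1-\exp(-n^\delta/2)$, for all $a\in\mathcal T$,*

$$|\pi(a,a)-\mu(a)\mu'(a)|\le n^{2\delta}\big(r(\mu(a)+\mu'(a))+r^2\big).\tag{6}$$

*Proof.* For a law $\pi$ on $\mathcal T^2$, define a law $\Psi\pi$ as follows. Draw $d$ independent pairs from $\pi$. *Thin* them, replacing each of the $2d$ entries by $\infty$ independently with probability $1-\theta$. Take the coordinatewise minimum, add one, and truncate at $T$.

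*Step 1: $\pi$ is nearly fixed by $\Psi$.* Label each node by its pair of times, and each in-stub by the label of the tail of its edge. Both labelings have empirical law $\pi$.

Given the seeds and the coins on the in-stubs, a candidate labeling of the in-stubs determines the node labels through the infection rule. For the candidate to be the true labeling, the matching must preserve labels. If label $z$ is used on $N_z$ in-stubs, this has probability at most

$$\frac{\prod_zN_z!}{(dn)!}\le(dn+1)^{M^2}\prod_z\Big(\frac{N_z}{dn}\Big)^{N_z},$$

by the standard lower bound on the size of a type class [Cover and Thomas, 2006, Chapter 11]. The last product is the probability of the candidate when in-stub labels are drawn independently from its own empirical law.

If in-stub labels are drawn independently from a law $\pi$, the non-seed nodes receive independent labels with law $\nu=\Psi\pi$. By Bernstein's inequality, except with probability $2M^2e^{-n^\delta}$, every label $z$ then has node frequency within $s_0\sqrt{\nu(z)}+s_0^2$ of $\nu(z)$, where $s_0=O(n^{(\delta-1)/2})$.

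Sum over the at most $(dn+1)^{M^2}$ possible empirical laws. The true $\pi$ satisfies the same bounds, with $\nu=\Psi\pi$, except with probability $\exp(-n^\delta/2)$. With $s=Ms_0$, Cauchy–Schwarz gives

$$|\mathbb E_\pi u-\mathbb E_\nu u|\le s\sqrt{\mathbb E_\nu u^2}+s^2\qquad\text{whenever }|u|\le1.\tag{7}$$

The rest of the proof is deterministic. Say that a law on pairs has property $\mathcal P(\alpha,\beta)$ if

$$|\mathrm{Cov}(f,g)|\le\alpha(\mathrm{Var}f+\mathrm{Var}\,g)+\beta$$

for every function $f$ of the first coordinate and $g$ of the second, each with values in an interval of length one.

*Step 2: if $\pi$ has $\mathcal P(\alpha,\beta)$, then $\nu$ has $\mathcal P(\theta\alpha,d\theta^2\beta)$.* Thinning multiplies a covariance by $\theta^2$ and leaves at least a fraction $\theta$ of each variance. So one thinned pair has $\mathcal P(\theta\alpha,\theta^2\beta)$.

Reveal the $d$ thinned pairs in order, and consider the Doob martingales of $f$ and $g$ evaluated at the output of $\Psi$. Given the past, their $i$-th increments are functions of the first and second coordinate of pair $i$, respectively, each with values in an interval of length one. Apply the property conditionally and sum over $i$. Variances and covariances add over martingale increments, which proves the claim.

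*Step 3: returning from $\nu$ to $\pi$.* Suppose $\nu$ has $\mathcal P(\alpha,\beta)$ with $\alpha\le1$, and put $\lambda=1/\log n$. Center $f,g$ under $\nu$, so that $|f|,|g|\le1$, and let $\mathcal V=\mathbb E_\nu f^2+\mathbb E_\nu g^2$. The property applied to $f^2,g^2$ gives $\mathbb E_\nu f^2g^2\le\mathcal V^2+\alpha\mathcal V+\beta$.

Apply (7) to $fg$, to $f$ and $g$, and to $f^2$ and $g^2$. Using $s\sqrt z\le\lambda z+s^2/\lambda$, we get

$$|\mathbb E_\pi fg-\mathbb E_\nu fg|\le s\mathcal V+\lambda(\alpha\mathcal V+\beta)+2s^2/\lambda,\qquad|\mathbb E_\pi f|,\,|\mathbb E_\pi g|\le2s,$$

$$\mathcal V\le(1+2\lambda)(\mathrm{Var}_\pi f+\mathrm{Var}_\pi g)+O(s^2/\lambda).$$

Hence $\pi$ has $\mathcal P\big((1+4\lambda)\alpha+2s,\ (1+\lambda)\beta+O(s^2/\lambda)\big)$.

*Step 4: iteration.* Every law has $\mathcal P(1,0)$. Apply Steps 2 and 3 alternately, $\lfloor\log_dn\rfloor$ times. The factors $1+O(\lambda)$ multiply to a constant. So $\pi$ has $\mathcal P(\alpha,\beta)$ with

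$$\alpha=O(n^{-\gamma}+s)\le n^{2\delta}r,\qquad\beta=O\big(s^2\log^2n\cdot\max\{1,n^{1-2\gamma}\}\big)\le n^{2\delta}r^2.$$

Taking $f$ and $g$ to be the indicators of $a$ gives (6). □

### A.4 Proof of Lemma 4.2 for $\eta>1$

By Markov's inequality, w.h.p. the graph has two properties:

- a cascade lies outside all cells with probability at most $e^{-(\log^3n)/2}$;
- a pair of cascades violates (6) with probability at most $\exp(-n^\delta/4)$.

Fix such a graph. We write $\mathbb E_O$ for expectation over sensors and $\mathbb E_\omega$ for expectation over a cascade.

**Step 1: an expansion.** Put $r_1=n^{5\delta}r$. Fix a cell $c$ and write $q=q_c$. Call $a\in\mathcal T$ *common* if $q(a)\ge r_1$, and *rare* otherwise. For cascades in the cell, Lemma A.1 gives $\mu(a)\le2r_1$ when $a$ is rare. For common $a$, define

$$\chi(a)=\frac{\mu(a)}{q(a)}-1,\qquad\xi_i(a)=\frac{\mathbf 1[t_{v_i}=a]-\mu(a)}{q(a)}.$$

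Then $|\chi(a)|\le n^{-\delta}$ and $\mathbb E_O\,\xi_i(a)=0$. For two cascades in the cell that satisfy (6),

$$|\mathbb E_O\,\xi_i(a)\xi_i'(a)|=\frac{|\pi(a,a)-\mu(a)\mu'(a)|}{q(a)^2}\le n^{-2\delta}\frac{r_1}{q(a)}\le n^{-2\delta}.\tag{8}$$

For $B\subseteq[m]$ and $b\in\mathcal T^B$, the *piece* $(c,B,b)$ is the set of vectors $y$ that equal $b$ on $B$ and are common elsewhere. Let $W$ be the event that the cascade lies in $c$ and $t_{v_i}=b_i$ for all $i\in B$. This event and its probability $w$ depend only on the sensors indexed by $B$.

Let $P_c(y)$ be the probability that the cascade lies in $c$ and $y$ is observed. For $y$ in the piece,

$$P_c(y)=w\,\bar q(y)F(y),\qquad\bar q(y)=\prod_{i\notin B}q(y_i),\qquad F(y)=\mathbb E_\omega\Big[\prod_{i\notin B}\big(1+\chi(y_i)+\xi_i(y_i)\big)\,\Big|\,W\Big].\tag{9}$$

Call the piece *heavy* if $w\ge\exp(-n^{\delta/2})$. For a heavy piece, a set $A\subseteq[m]\setminus B$ and a vector $z$ of common values on $A$, define

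$$U(A,z)=\mathbb E_\omega\Big[\prod_{i\in A}(\chi(z_i)+\xi_i(z_i))\,\Big|\,W\Big],\qquad F_A(y)=\mathbb E_\omega\Big[\prod_{i\in A}\xi_i(y_i)\prod_{i\notin A\cup B}(1+\chi(y_i))\,\Big|\,W\Big].$$

Expanding (9) in two ways gives $F(y)=\sum_AU(A,y_A)=\sum_AF_A(y)$.

Condition on the sensors in $B$. Write the square of each quantity as an expectation over two independent cascades conditioned on $W$, and average first over the independent sensors in $A$. Pairs that violate (6) contribute at most $n^{2m}w^{-2}\exp(-n^\delta/4)\le n^{-m}$. For the other pairs use (8) and $(1+n^{-\delta})^{2m}\le2$. This gives

$$\mathbb E_O\,U(A,z)^2\le(4n^{-2\delta})^{|A|},\qquad\mathbb E_O\,F_A(y)^2\le4\prod_{i\in A}\frac{r_1}{q(y_i)}.\tag{10}$$

The terms $F_A(y)$ for distinct $A$ are orthogonal under $\mathbb E_O$. Indeed, if $i\in A\setminus A'$, then $F_A$ has mean zero in $v_i$, while $F_{A'}$ does not depend on $v_i$.

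**Step 2: bounding $F$ from below.** For each cell, start with the pieces for which $|B|<k$ and all entries of $b$ are rare. They partition the vectors with fewer than $k$ rare entries. By (3), there are at most $n$ such pieces over all cells.

Suppose a heavy piece has $|U(A,z)|>(4m)^{-|A|}$ for some nonempty $A$ and some $z$. Split it according to the values on $A$, so that $B$ becomes $B\cup A$. Repeat until no split is possible. On each final heavy piece,

$$F(y)\ge2-\Big(1+\frac1{4m}\Big)^m\ge\frac12.\tag{11}$$

We claim that w.h.p. no chain of splits adds more than $J=\lceil2/\delta\rceil$ indices to $B$. From a given initial piece, a chain that adds $j$ indices has at most $(2mM^2)^j$ descriptions. A description records the indices, their grouping into sets $A$, the witnesses $z$, and the new entries of $b$.

Reveal the sensors in the order in which they are added. By (10) and Markov's inequality, a given description is realized with probability at most $(64m^2n^{-2\delta})^j$. So the claim fails with probability at most

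$$n\sum_{j>J}(128m^3M^2n^{-2\delta})^j\le n\sum_{j>J}n^{-\delta j}=o(1).$$

Thus w.h.p. every final piece has $|B|<k+J$ and at most $J$ common entries in $b$. Call any piece with these two properties *admissible*.

**Step 3: the high-order terms form $g$.** For any heavy piece, put

$$F^{\rm hi}(y)=\sum_{|A|\ge k-|B|}F_A(y).$$

Let $g_c=w\,\bar q\,F^{\rm hi}$ on the final heavy pieces of cell $c$, and $g_c=0$ elsewhere. Let $g=\sum_cg_c$. Since $P\ge\sum_cP_c$, Cauchy–Schwarz and (11) give, w.h.p.,

$$\sum_y\frac{g^2}{P}\le\sum_{c}\sum_y\frac{g_c^2}{P_c}\le\sum_{\substack{\text{heavy admissible}\\ \text{pieces}}}2w\sum_{y\in\text{piece}}\bar q(y)F^{\rm hi}(y)^2.\tag{12}$$

The last sum runs over all heavy admissible pieces, final or not, so it does not depend on the splitting procedure.

For small $\delta$ we have $mMr_1\le1/2$. By orthogonality and (10), the expected contribution of one piece, given the sensors in $B$, is at most

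$$8w\sum_{|A|\ge k-|B|}(Mr_1)^{|A|}\le16w\,(mMr_1)^{k-|B|}.$$

Given a cascade in a cell, each sensor independently shows a rare value with probability at most $2Mr_1$. Hence, for a fixed $B$ of size $j$, the expected total of $w$ over all admissible $(c,b)$ is at most $2^j(2Mr_1)^{j-J}$. The right side of (12) therefore has expectation at most

$$\sum_{j<k+J}m^j\,2^j(2Mr_1)^{j-J}\cdot16(mMr_1)^{k-j}\le16\cdot4^{k+J}(mM)^kr_1^{k-J}\le n\,r_1^{k-J},$$

by (3) and $4^k=n^{o(1)}$. The choice of $\varepsilon$ gives $k-J\ge(1-9\delta)\log n/\log m$. By Markov's inequality, w.h.p.

$$\sum_y\frac{g^2}{P}\le n^2r_1^{k-J}\le\exp\big(-(\kappa-O(\delta))\Lambda\big)\le\sigma/4.\tag{13}$$

**Step 4: the low-order terms form $f$.** The remaining terms on a final heavy piece are $w\bar qF_A$ with $|A\cup B|<k$. In each, expand $\prod_{i\notin A\cup B}(1+\chi(y_i))$ and keep only the terms of degree less than $D=\lceil6k/\delta\rceil$ in $\chi$. Let $f$ be the sum of the truncated terms over all cells and final heavy pieces.

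The discarded part of each product is at most $\sum_{j\ge D}(mn^{-\delta})^j\le2n^{-3k}$ in absolute value. Also $|\xi_i|\le n$, and there are at most $n$ sets $A$. So the truncation changes $F$ by at most $n^{-k}$. By (11), the total $\ell_1$ error is at most $2n^{-k}$.

Fix the values of $y$ on $B'=A\cup B$, and let $n_a(y)$ count the entries of $y$ equal to $a$. The expanded product has the form $\prod_a(1+\chi(a))^{n_a(y)-c_a}$, where $c_a$ counts the entries equal to $a$ on $B'$. By the binomial theorem, its truncation is a polynomial of degree less than $D$ in the counts $n_a(y)$. Averaging over cascades preserves this form. Thus $f$ lies in the span $\mathcal L$ of the functions

$$y\mapsto\mathbf 1[y_{B'}=b']\prod_{i\notin B'}q_c(y_i)\,\mathbf 1[y_i\text{ is common for }c]\ \prod_{a\in\mathcal T}n_a(y)^{j_a},$$

where $c$ is a cell, $|B'|<k$, $b'\in\mathcal T^{B'}$ and $\sum_aj_a<D$. This space depends on neither the graph nor the sensors. Since $M^D\le m^{70\varepsilon k/\delta}\le n^\delta$,

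$$\dim\mathcal L\le n^{4\delta}(mM)^kM^D\le n^{1-2\delta}\le n^{1-\varepsilon}.$$

**Step 5: the remainder.** The function $h=P-f-g$ has four parts.

- Cascades outside all cells have mass at most $e^{-(\log^3n)/2}$.
- Observations with at least $k$ rare entries have expected mass at most $(2mMr_1)^k\le nr_1^k$. So w.h.p. their mass is at most $n^2r_1^k$.
- Final pieces that are not heavy have total mass at most $n^{4\delta}(M+1)^m\exp(-n^{\delta/2})$.
- The truncation in Step 4 contributes at most $2n^{-k}$.

Each part is at most $\sigma/4$, the second by the calculation in (13). Hence $\|h\|_1\le\sigma$ w.h.p. Together with (13) and Step 4, this proves the lemma. □
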